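# Boundary Control of a Nonhomogeneous Flexible Wing with Elastic Axis Offset: Sharp Regularity Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note determines how irregular a wing may be if tip actuators alone are to damp it. The wing is a beam and a torsion string, coupled through the elastic axis offset. Consider first undamped wings without aerodynamic load, actuated by a tip force, torque and bending moment. Proportional-derivative feedback exponentially stabilizes every wing of a Hölder class if and only if five structural profiles have exponents at least $(1,1,\frac12,1,\frac12)$. The last two exponents are due to the coupling and depend on the controller: a passive law of fractional order $\nu\le\frac12$ lowers both by exactly $\nu/2$. No tip control goes below $(1,1,\frac12,\frac34,\frac14)$. The stability estimate is uniform for vanishing Kelvin–Voigt damping, and it allows input disturbances and small aerodynamic loads. Under arbitrary bounded loads, the same undamped wings can be steered to rest in finite time. The bending moment can be omitted if no mode is hidden from the other two actuators.

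**Index Terms.** Distributed parameter systems, flexible structures, rough coefficients, fractional-order control.

## I. Introduction

Boundary stabilization of a nonhomogeneous structure depends on the regularity of its coefficients. Bounded variation suffices for strings [7] and for first-order port-Hamiltonian systems [8], whereas a Hölder continuous string can trap waves [9]. Euler–Bernoulli beams have been stabilized for smooth coefficients [10], and for piecewise constant or piecewise Lipschitz coefficients with monotone jumps [11], [12]. Rough wave and plate equations satisfying a multiplier condition are treated in [13].

A wing carries both bending and twisting waves. The offset between its mass axis and its elastic axis couples them in the inertial terms [4]. Uniform models of this kind are studied in [5], [6]. Lhachemi, Saussié and Zhu [1] showed that the proportional-derivative (PD) law of [2] applies to wings with merely bounded coefficients; see also [3]. They neglect the offset and rely on Kelvin–Voigt damping. Their stability condition does not involve the feedback gains, and the certified decay rate vanishes with the damping. This leaves open which nonhomogeneous wings the tip controller itself can stabilize.

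This note answers the question in the Hölder scale, with the offset retained. A wing is described by its torsional impedance $Z$, bending wavenumber factor $\kappa$, bending stiffness $EI$, offset $\sigma$ and torsional stiffness $GJ$. For undamped, unloaded wings with three tip actuators, the following exponents are the smallest for which every wing of the class is exponentially stabilized.

| Tip control | $Z$ | $\kappa$ | $EI$ | $\sigma$ | $GJ$ |
|---|---|---|---|---|---|
| PD law | 1 | 1 | 1/2 | 1 | 1/2 |
| Law of order $\nu\in[0,1/2]$ | 1 | 1 | 1/2 | $1-\nu/2$ | $1/2-\nu/2$ |
| Arbitrary control | 1 | 1 | 1/2 | 3/4 | 1/4 |

The first column is the known threshold for strings, and the next two concern the beam alone. The main contribution lies in the last two, which have no counterpart without offset. Roughness converts bending waves into twisting waves. Moderate roughness stores more energy in this way than a PD law can drain, while stronger roughness isolates the root from the tip. The positive results also cover all wings with coefficients of bounded variation, without a monotonicity condition.

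Several ingredients are borrowed. Half-order impedances come from wave-absorbing control [14], [15], and frequency-dependent regularization from [16]. Positivity for fourth-order equations goes back to [17]. Resonant patches at widely separated scales are used in [9], and the passage from resolvent bounds to observability adapts [18].

Section II fixes the notation, and Section III presents the model and the control law. Well-posedness is proved in Section IV and stability in Section V. Section VI shows that the thresholds are sharp, and Section VII concludes.

## II. Notations and Preliminaries

The norm of $L^p(0,l)$ is $\|\cdot\|_p$, and a prime is a derivative in $y$. Positive constants $c,C$ do not depend on the frequency. Spaces are complexified when needed.

For $0<\alpha\le1$, let $\Lambda_p^\alpha$ consist of the bounded functions with $\|f(\cdot+h)-f\|_{L^p(0,l-h)}\le Ch^\alpha$. Thus $\Lambda_1^1=BV\subset\Lambda_2^{1/2}$. We write $C^\alpha=\Lambda_\infty^\alpha$, so the exponent $1$ means Lipschitz. Reflection and mollification give a *regularization at scale $h$*, denoted $\tilde f$, which stays within the essential bounds of $f$ and satisfies
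$$\|f-\tilde f\|_p+h\|\tilde f'\|_p\le Ch^\alpha. \tag{1}$$

Two known results on Hilbert spaces are used.

**Lemma II.1** ([19]). If $A$ generates a contraction semigroup and $\|X\|\le C\|(i\lambda-A)X\|$ for all $\lambda\in\mathbb R$ and $X\in D(A)$, then $\|e^{tA}\|\le e^{\pi/2-t/C}$.

**Lemma II.2** ([20, Chs. 4 and 11]). Suppose that $\int_0^\tau\|B^*e^{tA^*}X\|^2dt\le C\|X\|^2$ on $D(A^*)$. Then $\dot X=AX+BU$ has continuous solutions for $U\in L^2_{\rm loc}$, and the input-to-state map on $[0,\tau]$ has norm at most $\sqrt C$. This map is onto if the integral is also at least $c\|X\|^2$.

## III. Problem Formulation and Boundary Control Law

### A. Flexible wing model

The bending and twisting displacements $w=(\omega,\phi)$ satisfy, on $(0,l)$,
$$\mathbf Mw_{tt}+(M_{yy},-T_y)=\mathbf Kw+\mathbf Dw_t,\qquad \mathbf M=\begin{pmatrix}\rho&S\\S&I_w\end{pmatrix}, \tag{2}$$
where $M=EI(\omega_{yy}+\eta_\omega\omega_{tyy})$ and $T=GJ(\phi_y+\eta_\phi\phi_{ty})$. All coefficients are real, measurable and bounded. The functions $EI$, $GJ$, $I_w$ and $\rho_*=\rho-S^2/I_w$ have positive essential infima. Put
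$$Z=\sqrt{I_wGJ},\qquad \kappa=(\rho_*/EI)^{1/4},\qquad \sigma=S/I_w .$$
The five *profiles* $(Z,\kappa,EI,\sigma,GJ)$ can be prescribed independently.

We assume $\eta\le\eta_\omega,\eta_\phi\le K_0\eta$, where $K_0\ge1$ is fixed and $\eta\in[0,1]$ is a constant. The wing is *undamped* if $\eta=0$. It is *unloaded* if the aerodynamic matrices $\mathbf K,\mathbf D$ vanish. The model of [1] has $S=0$ and $\eta>0$.

The root is clamped, so $w$ takes values in
$$V=\{(\omega,\phi)\in H^2\times H^1:\ \omega(0)=\omega'(0)=\phi(0)=0\}.$$
The tip loads $L=(-M_y,T,M)(l)$ act on $\Gamma w=(\omega,\phi,\omega_y)(l)$. The set of actuators is $\mathcal I=\{1,2,3\}$, or $\mathcal I=\{1,2\}$ with $L_3=0$. The inertia of a tip store is taken to be compensated by acceleration feedback, as in [1].

A *controlled motion* of an undamped wing is a function with $(w,w_t)$ continuous in $V\times L^2$ that satisfies (2) weakly against every $\varphi\in V$ with $\Gamma_i\varphi=0$ for $i\in\mathcal I$. The tip loads may then be distributions in time.

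### B. Boundary control law

Fix $\nu\in[0,1/2]$ and put $c_j=\nu2^{\nu j}$ for $j\ge0$. Choose any $k_i>0$ and $\epsilon_i\ge0$ for $i\in\mathcal I$. The *law of order $\nu$* is
$$L_i=-k_i\Gamma_i(w_t+\epsilon_iw)-\delta_{i1}\sum_jc_j(\Gamma_1w_t-x_j)+u_i,\qquad \dot x_j=2^j(\Gamma_1w_t-x_j), \tag{3}$$
where $u$ is a disturbance. For $\nu=0$ and $\mathcal I=\{1,2\}$, this is the PD law of [1]. For $\nu>0$, the sum emulates small masses attached to the tip by dampers, with impedance of order $|s|^\nu$. The law does not use the profiles.

**Assumption III.1** ($R_\nu$). We have $Z,\kappa\in BV$ and $EI\in\Lambda_2^{1/2}$. Moreover,
$$\sigma\in\Lambda_p^{1-\nu/2},\qquad \sigma GJ\in\Lambda_p^{1/2-\nu/2}$$
for some $p\in[1,\infty]$, with $p>1$ if $\nu=1/2$.

Wings with profiles of bounded variation satisfy $(R_0)$.

### C. Closed-loop system in abstract form

Define $m(v,\varphi)=\int\mathbf Mv\cdot\bar\varphi$ and
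$$a(w,\varphi)=\int_0^l\big(EI\,w_1''\bar\varphi_1''+GJ\,w_2'\bar\varphi_2'\big)+\sum_{i\in\mathcal I}k_i\epsilon_i\Gamma_iw\,\overline{\Gamma_i\varphi}.$$
The state $X=(w,v,x)$ belongs to the Hilbert space $\mathcal H$ with norm
$$\|X\|^2=a(w,w)+m(v,v)+\sum_j2^{-j}c_j|x_j|^2 .$$
The component $x$ is absent if $\nu=0$. For $\mathbf v=(v,x)$, put
$$\mathcal CX=\mathcal C\mathbf v=\Big(\sqrt{\eta_\omega EI}\,v_1'',\ \sqrt{\eta_\phi GJ}\,v_2',\ (\sqrt{k_i}\,\Gamma_iv)_{i\in\mathcal I},\ (\sqrt{c_j}\,(\Gamma_1v-x_j))_j\Big).$$
Let $\mathcal V$ be the space of $\mathbf v$ with $\|v\|_V^2+\|\mathcal C\mathbf v\|^2<\infty$. For $w\in V$ and $\mathbf v\in\mathcal V$, set $\mathcal A_1X=(v,\mathbf g)$ whenever there is such an element of $\mathcal H$ with
$$\langle\mathbf g,\boldsymbol\varphi\rangle=-a(w,\varphi)-\langle\mathcal C\mathbf v,\mathcal C\boldsymbol\varphi\rangle\quad\text{for all }\boldsymbol\varphi=(\varphi,\cdot)\in\mathcal V. \tag{4}$$
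Finally, let $\mathcal A_2X=(0,\mathbf M^{-1}(\mathbf Kw+\mathbf Dv),0)$ and $\mathcal A=\mathcal A_1+\mathcal A_2$. Then (2)–(3) reads
$$\dot X=\mathcal AX+BU,\qquad B^*=\mathcal C, \tag{5}$$
where the tip components of $U$ are $u_i/\sqrt{k_i}$ and the others vanish.

## IV. Well-Posedness Assessment

This section does not use $(R_\nu)$. Let $\mathcal J(w,v,x)=(-w,v,x)$.

**Theorem IV.1.** The operator $\mathcal A_1$ generates a contraction semigroup, and $\mathcal A_1^*=\mathcal J\mathcal A_1\mathcal J$. Equation (5) has a unique continuous solution for every $X(0)\in\mathcal H$ and $U\in L^2_{\rm loc}$. Its input-to-state map on $[0,1]$ is bounded in terms of $\|\mathcal A_2\|$. If $\eta=0$, every such solution is a controlled motion.

**Proof.** By (4),
$$\operatorname{Re}\langle\mathcal A_1X,X\rangle=-\|\mathcal CX\|^2. \tag{6}$$
Eliminating $w$ from $(1-\mathcal A_1)X=F$ gives a coercive problem on $\mathcal V$. The Lax–Milgram and Lumer–Phillips theorems therefore apply. The operator $\mathcal J\mathcal A_1$ is symmetric by (4), and maximality gives the adjoint.

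Hence (6) also holds for $\mathcal A_1^*$. Integrating it along the semigroup of $\mathcal A^*$ gives the hypothesis of Lemma II.2. For the last claim, test (5) against the elements $(\varphi,0,0)$ of $D(\mathcal A^*)$, and against $(0,\varphi,0)$ with $\Gamma_i\varphi=0$ for $i\in\mathcal I$. Both kinds are annihilated by $\mathcal C$. They yield $w_t=v$ and (2), respectively. ∎

**Lemma IV.2.** Let $(s-\mathcal A_1)X=F+(0,h,0)$ with $h\in L^2$. Suppose that $\operatorname{Re}s$ is bounded and $\lambda=\operatorname{Im}s$ is large. Put $\mu=\sqrt\lambda$, $Q=M'$ and $\Delta=\|F\|+\|\mathcal CX\|$. Then, at $y=l$,
$$\mu^\nu|v_1|+\mu^{-\nu}|Q|+|v_2|+|T|+|M|\le C\Delta. \tag{7}$$
Moreover, $M(l)=0$ if $3\notin\mathcal I$, and $|v_1'(l)|\le C\Delta$ otherwise.

**Proof.** Write $F=(F_1,F_2,F_3)$. For $i\in\mathcal I$, both $\Gamma_iv$ and $\Gamma_iw=\Gamma_i(v+F_1)/s$ are $O(\Delta)$. By (3), it remains to treat the first two terms of (7) when $\nu>0$. We have
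$$(s+2^j)(\Gamma_1v-x_j)=s\Gamma_1v-F_{3,j}.$$
Choosing $2^j\asymp\lambda$ gives $|\Gamma_1v|\le C\mu^{-\nu}\Delta$. Summation then gives
$$\sum_jc_j|\Gamma_1v-x_j|\le C\lambda^\nu|\Gamma_1v|+C\sum_j2^{-j}c_j|F_{3,j}|\le C\mu^\nu\Delta.\qquad∎$$

## V. Stability Assessment

### A. Separation of bending and twisting waves

At frequency $\lambda=\mu^2\ge1$, consider
$$\begin{aligned}
\omega'&=\theta,&\theta'&=M/EI+f_1/\lambda,\\
M'&=Q,&Q'&=\lambda^2(\rho\omega+S\phi)+f_2,\\
\phi'&=T/GJ+f_3/\lambda,\quad&T'&=-\lambda^2(S\omega+I_w\phi)+f_4.
\end{aligned}\tag{8}$$
Let $\tilde\sigma$ and $g$ be Lipschitz functions, bounded independently of $\lambda$. Put $d=\sigma-\tilde\sigma$, $r=g/GJ-\tilde\sigma$, $\psi=\phi+\tilde\sigma\omega$, and
$$Y=\big(\mu^{5/2}\omega,\ \mu^{3/2}\theta,\ \mu^{1/2}(M+g\psi),\ \mu^{-1/2}(Q+\tilde\sigma T)\big),\qquad W=(\lambda\psi,\ T+g\theta).$$
Components are numbered from $0$. Differentiating, with $\rho\omega+S\phi=\rho_*\omega+\sigma I_w(\psi+d\omega)$, gives
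$$\begin{aligned}
Y_0'&=\mu Y_1,\\
Y_1'&\simeq\mu Y_2/EI-\mu^{-1/2}gW_0/EI,\\
Y_2'&\simeq\mu Y_3+\mu^{1/2}rW_1+\mu^{-3/2}g'W_0,\\
Y_3'&\simeq\mu\rho_*Y_0+\mu^{3/2}I_wd\,W_0+\mu^{-1/2}\tilde\sigma'W_1,\\
W_0'&\simeq\lambda W_1/GJ-\mu^{1/2}rY_1+\mu^{-1/2}\tilde\sigma'Y_0,\\
W_1'&\simeq-\lambda I_wW_0-\mu^{3/2}I_wd\,Y_0+\mu^{-3/2}g'Y_1+\mu^{-1/2}gY_2/EI.
\end{aligned}\tag{9}$$
The terms omitted from the equations for $Y$ and $W$ are, respectively,
$$O\big((\mu^{-1}+\mu^{-2}|\tilde\sigma'|+\mu d^2)|Y|+\mu^{-1/2}|f|\big)\quad\text{and}\quad O(|W|/\lambda+|f|). \tag{10}$$
The uncoupled systems are $Y'=\mu\mathsf BY$ and $W'=\lambda\mathsf SW$, where
$$\mathsf BY=(Y_1,\,Y_2/EI,\,Y_3,\,\rho_*Y_0),\qquad \mathsf SW=(W_1/GJ,\,-I_wW_0).$$
The first conserves the form $\Omega(u,v)=u_0v_3-u_1v_2+u_2v_1-u_3v_0$.

**Lemma V.1.** Let $Z,\kappa\in BV$ and $EI\in\Lambda_2^{1/2}$. The following hold uniformly in $\mu\ge1$.

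1. The transition matrices of $W'=\lambda\mathsf SW$ are bounded.
2. The system $Y'=\mu\mathsf BY$ has solutions $u^\pm$ whose components all have modulus comparable to $|u^\pm|$. They satisfy $|\Omega(u^+,u^-)|\asymp|u^+||u^-|$, and $|u^\pm(y)|\le Ce^{-c\mu|y-z|}|u^\pm(z)|$ for $\pm(z-y)\ge0$.
3. Every solution with $\Omega(u^\pm,Y)=0$ satisfies $\max|Y|\le C\min|Y|$.

**Proof.** It suffices to consider real solutions.

1\) Regularize $Z$ at scale $1/\lambda$. The function $H=\tilde ZW_0^2+W_1^2/\tilde Z$ satisfies $|H'|\le C(|\tilde Z'|+\lambda|Z-\tilde Z|)H$. Apply (1).

2\) Let $u^+(0)=(1,1,1,1)$. The components stay positive, and their sum $\Sigma$ satisfies $c\mu\Sigma\le\Sigma'\le C\mu\Sigma$. The ratios $n_j=u_j^+/\Sigma$ satisfy $n_j'\ge\mu(cn_{j+1}-Cn_j)$, with cyclic indices. At each point one ratio is at least $1/4$, so all are bounded below a distance $1/\mu$ later. On $[0,1/\mu]$ the lower bound follows from the initial value.

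The functions $(-1)^jY_j(l-y)$ solve a system of the same type. This gives $u^-$, with signs $(+,-,+,-)$. All four terms of $\Omega(u^+,u^-)$ are then negative.

3\) Regularize $\kappa$ and $\beta=\frac12\log EI$ at scale $1/\mu$. Multiply $Y$ and $u^\pm$ by
$$\operatorname{diag}\big(e^{\tilde\beta}\tilde\kappa^{3/2},\ e^{\tilde\beta}\tilde\kappa^{1/2},\ e^{-\tilde\beta}\tilde\kappa^{-1/2},\ e^{-\tilde\beta}\tilde\kappa^{-3/2}\big),$$
which preserves $\Omega$. In the new variables, put $\mathsf p=(Y_0-Y_2,Y_1-Y_3)$ and $\mathsf q=(Y_0+Y_2,Y_1+Y_3)$. Let
$$h=2\mu\tilde\kappa(\beta-\tilde\beta),\qquad \ell=|\tilde\kappa'|+\mu|\kappa-\tilde\kappa|+(h^2+\tilde\beta'^2)/\mu .$$
By (1), $\|\ell\|_1\le C$. Up to $O(\ell|Y|)$,
$$\mathsf p'=\mu\tilde\kappa(\mathsf p_1,-\mathsf p_0)+\tilde\beta'\mathsf q-(0,h\mathsf q_0),\qquad 
\mathsf q'=\mu\tilde\kappa(\mathsf q_1,\mathsf q_0)+\tilde\beta'\mathsf p+(0,h\mathsf p_0).$$
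The conditions $\Omega(u^\pm,Y)=0$ give $\mathsf q_1\mp\alpha_\pm\mathsf q_0=O(|\mathsf p|)$ with positive $\alpha_\pm\asymp1$. Hence $|\mathsf q|\le C|\mathsf p|$.

For a small fixed $\varepsilon>0$, both $H_\pm=|\mathsf p|^2\pm\varepsilon\mathsf q_0\mathsf q_1$ are therefore comparable to $|Y|^2$. Young's inequality gives
$$\pm H_\pm'\ge\varepsilon\mu\tilde\kappa|\mathsf q|^2-C(|h|+|\tilde\beta'|)|\mathsf p||\mathsf q|-C\ell|\mathsf p|^2\ge-C\ell H_\pm .$$
Thus $|Y|$ can decrease or increase by at most a bounded factor. ∎

We can now estimate the coupled wing from its tip. Let $\mathcal E=\lambda|\omega|+\lambda|\phi|+|M|+|T|$, so that $\mathcal E\le C(\mu^{-1/2}|Y|+|W|)$.

**Lemma V.2.** Assume $(R_\nu)$ and fix $K>0$. Consider a solution of (8) with $\omega(0)=0$ and $|f|\le f_0+K\mathcal E$ pointwise. Suppose that
$$\|f_0\|_1+\Big(\mu^\nu|\lambda\omega|+\mu^{-\nu}|Q|+|\lambda\phi|+|T|+\min(\mu^\nu|M|,|\lambda\theta|)\Big)(l)\le\Delta .$$
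Then $\|\mathcal E\|_\infty\le C\Delta$ for all large $\mu$.

**Proof.** Let $\tilde\sigma$ and $g$ regularize $\sigma$ and $\sigma GJ$ at scale $1/\lambda$. By (1), the function
$$b=\mu^{-1/2}(1+\lambda|d|+|\tilde\sigma'|)+\mu^{1/2}(|r|+|g'|/\lambda)$$
satisfies $\|b\|_p\le C\mu^{\nu-1/2}$. Equations (9)–(10) give
$$|Y'-\mu\mathsf BY|\le Cb(|Y|+|W|)+Cf_0,\qquad |W'-\lambda\mathsf SW|\le C(b|Y|+|W|+f_0). \tag{11}$$
Since $(\nu,p)\ne(1/2,1)$, Hölder's inequality yields
$$\sup_y\int_0^le^{-c\mu|y-z|}b(z)\,dz=o(1). \tag{12}$$

Decompose $Y=Y^++Y^-+Y^c$, with $Y^\pm$ parallel to $u^\pm$ and $\Omega(u^\pm,Y^c)=0$. By Lemma V.1, the projections are uniformly bounded. They are invariant under the uncoupled flow. Put $R=\|Y\|_\infty+\|W\|_\infty$, and let $D$ stand for any bound of the form $C\mu^{1/2-\nu}\Delta+o(1)R$.

By hypothesis, $W(l)$ and three components of $Y(l)$ are bounded by $D$. Variation of constants and (12) give
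$$|Y^-(y)|\le Ce^{-c\mu y}|Y^-(0)|+D. \tag{13}$$
In particular, $|\Omega(u^+,Y)(l)|\le D|u^+(l)|$. All components of $u^+$ are comparable, so the remaining component of $Y(l)$ is also bounded by $D$.

Integrating from $l$ now gives $|Y^+|\le D$. By (11)–(13), the function $H=|Y^c|+|W|$ satisfies
$$H(y)\le D+C\int_y^l(1+b)H .$$
Hence $H\le D$ by Grönwall's lemma. The condition $Y_0(0)=0$ then gives $|Y^-(0)|\le D$. Thus $R\le D$, and so $R\le C\mu^{1/2-\nu}\Delta$.

Finally, Lemma V.1 and Grönwall's lemma, applied to the second inequality of (11), give $\|W\|_\infty\le C(\Delta+\|b\|_1R)\le C\Delta$. ∎

### B. A frequency-domain estimate

A *hidden mode* is a nonzero $\varphi\in V$, with $\Gamma_i\varphi=0$ for $i\in\mathcal I$, such that for some $s\in\mathbb C$,
$$a(\varphi,\chi)+\int_0^l(s^2\mathbf M-s\mathbf D^\top-\mathbf K^\top)\varphi\cdot\bar\chi=0\quad\text{for all }\chi\in V.$$
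This notion involves neither the gains nor the damping.

**Lemma V.3.** If $3\in\mathcal I$, there is no hidden mode. If $\mathcal I=\{1,2\}$, the unloaded wing with profiles $(Z,\kappa,EI,\tau\sigma,GJ)$ has none for $\tau=0$, and none for all but countably many $\tau\in\mathbb R$.

**Proof.** A hidden mode has $M=Q=T=0$ at $l$. If $3\in\mathcal I$, all its Cauchy data vanish there, which is impossible.

Let $\mathcal I=\{1,2\}$ and $\tau=0$. Then $s=\pm i\lambda$ with $\lambda>0$, and $\phi=0$ by Cauchy uniqueness. Up to a factor, $Y(l)=(0,-1,0,0)$. The functions $(-1)^jY_j$ are then positive for $y<l$, contradicting $Y_0(0)=0$.

For general $\tau$, the mass form $m_\tau$ defines a compact positive operator on $V$ that is polynomial in $\tau$. Its eigenvalues and eigenvectors form analytic branches [21, Ch. VII]. Since $|\partial_\tau m_\tau|\le Cm_\tau$, no eigenvalue reaches zero, so each branch extends to all of $\mathbb R$.

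Outside a countable set of $\tau$, every eigenspace is spanned by branches whose eigenvalues coincide identically. The Gram determinant of their tip displacements is analytic in $\tau$ and nonzero at $\tau=0$. It therefore has at most countably many zeros. ∎

Let $\tilde{\mathcal A}=\mathcal J\mathcal A^*\mathcal J$. Explicitly,
$$\tilde{\mathcal A}X=\mathcal A_1X+(-\mathcal Gv,\ \mathbf M^{-1}\mathbf D^\top v,\ 0),$$
where $\mathcal G:L^2\to V$ is the compact operator defined by $a(\mathcal Gv,\chi)=\int\mathbf K^\top v\cdot\bar\chi$.

**Lemma V.4.** If $(R_\nu)$ holds and there is no hidden mode, then
$$\|X\|\le C\big(\|(s-\tilde{\mathcal A})X\|+\|\mathcal CX\|\big)\quad\text{for all }s\in\mathbb C,\ X\in D(\mathcal A_1). \tag{14}$$
The constant depends on the damping only through $K_0$.

**Proof.** Otherwise, there is a sequence of dampings, numbers $s$ and unit vectors $X$ along which both terms on the right tend to zero. By (6), $\operatorname{Re}s$ is bounded. Also $x\to0$, because $\|x\|\le C\|\mathcal CX\|$. We pass to subsequences freely.

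*Bounded $s$.* The relation $sw=v-\mathcal Gv+o(1)$ bounds $v$ in $V$. Hence $v$ converges weakly in $V$ and strongly in $L^2$. Test (4) against $\chi\in V$, with all controller components equal to $\Gamma_1\chi$. This gives
$$a(w,\chi)+s\,m(v,\chi)-\int\mathbf D^\top v\cdot\bar\chi=o(1)\|\chi\|_V .$$
Thus $w$ converges strongly in $V$, and the limit of $v$ is nonzero. Eliminating $w$ shows that this limit is a hidden mode.

*Unbounded $s$.* By conjugation, assume $\lambda=\operatorname{Im}s\to+\infty$. For $\chi\in\ker\Gamma$, (4) gives $s\,m(v,\chi)=O(1)$. Hence $v\rightharpoonup0$ and $\mathcal Gv\to0$. Lemma IV.2 therefore applies, with $h=\mathbf M^{-1}\mathbf D^\top v$ and $\Delta\to0$.

Suppose that $\eta\lambda^2\le1$. Put $(\omega,\phi)=v/(i\lambda)$, and let $M,T$ be the stresses of $X$. We have
$$v_1''=sM/EI-F_{1,1}''-s\eta_\omega v_1'',\qquad \|s\eta_\omega v_1''\|_2\le C\Delta,$$
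and similarly for $v_2'$. Hence (8) holds with $|f|\le f_0+K\mathcal E$ and $\|f_0\|_2\le C\Delta$. Lemmas IV.2 and V.2 bound $v,M,T$ by $C\Delta$. So $\|X\|\le C\Delta$, a contradiction.

Suppose that $\eta\lambda^2\ge1$. Then $\|v\|_V\le C\lambda\Delta$, so $w\to0$ in $V$. Pair the equation with $\mathcal JX$ and take imaginary parts. Since $\langle\mathcal A_1X,\mathcal JX\rangle$ is real, we get $\|\mathbf v\|^2-a(w,w)=O(1/\lambda)$. Again $X\to0$. ∎

### C. Stability under input disturbances

**Theorem V.5.** Assume $(R_\nu)$ and that the unloaded wing has no hidden mode. The latter is automatic if $3\in\mathcal I$ or $S=0$. There are $a_0,C,\gamma>0$ such that, whenever $\|\mathbf K\|_\infty+\|\mathbf D\|_\infty\le a_0$, the closed loop (2)–(3) satisfies
$$\|X(t)\|\le Ce^{-\gamma t}\|X(0)\|+C\Big(\int_0^te^{-2\gamma(t-\tau)}|u(\tau)|^2d\tau\Big)^{1/2}$$
for all $u\in L^2_{\rm loc}$. The constants depend only on the five profiles, the control law and $K_0$. In particular, they are uniform in $\eta\in[0,1]$.

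**Proof.** Apply (14) to the unloaded wing. By (6), $\|\mathcal CX\|^2\le\|(i\lambda-\mathcal A_1)X\|\,\|X\|$, so Lemma II.1 applies uniformly in the damping. For small $a_0$, bounded perturbation gives $\|e^{t\mathcal A}\|\le Ce^{-2\gamma t}$. Split the input into unit time intervals, then use Theorem IV.1 and the Cauchy–Schwarz inequality. ∎

### D. Arbitrary aerodynamic loads

**Theorem V.6.** Let an undamped wing satisfy $(R_\nu)$ for some $\nu$, with arbitrary bounded $\mathbf K,\mathbf D$. All initial states can be brought to rest by controlled motions in a common finite time if and only if there is no hidden mode. In particular, this is always possible with three actuators.

**Proof.** If $\varphi$ is a hidden mode, then $z=\int[\mathbf M(w_t+sw)-\mathbf Dw]\cdot\varphi$ satisfies $\dot z=sz$ along every controlled motion. This proves necessity.

Conversely, let $f$ be compactly supported, $C^1$ in $\mathcal H$ and continuous in $D(\mathcal A_1)$. By (14) and Plancherel's theorem,
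$$\|f\|\le C\big(\|(\partial_t+\varsigma-\tilde{\mathcal A})f\|+\|\mathcal Cf\|\big)$$
in $L^2(\mathbb R)$, uniformly in $\varsigma\in\mathbb R$. Apply this to $e^{-\varepsilon t^2-\varepsilon(t-t_0)^2}f$ with $\varsigma=2\varepsilon t_0$. The derivative of the weight combines with $\varsigma$ to give the factor $-4\varepsilon(t-t_0)$. After squaring and integrating in $t_0$, this term is $O(\varepsilon)$ times the left side. Hence, for a small fixed $\varepsilon$,
$$\int e^{-2\varepsilon t^2}\|f\|^2dt\le C\int e^{-2\varepsilon t^2}\big(\|\dot f-\tilde{\mathcal A}f\|^2+\|\mathcal Cf\|^2\big)dt. \tag{15}$$

Let $X$ be a classical solution of $\dot X=\tilde{\mathcal A}X$ on $[-\tau,\tau]$, and put $I=\int_{-\tau}^\tau\|\mathcal CX\|^2dt$. By (6), for $t,t'$ in either order,
$$\|X(t)\|^2\le e^{C|t-t'|}\big(\|X(t')\|^2+2I\big).$$
Apply (15) to $X$ times a cutoff equal to $1$ on $[1-\tau,\tau-1]$. We obtain
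$$\|X(0)\|^2\le CI+Ce^{C\tau-2\varepsilon(\tau-1)^2}\big(\|X(0)\|^2+I\big).$$
For large $\tau$, it follows that $\|X(-\tau)\|^2\le C_\tau I$. By Lemma II.2, (5) is exactly controllable when all components of $U$ are allowed. Its solutions are controlled motions by Theorem IV.1. ∎

## VI. Sharpness of the Thresholds

All wings in this section are undamped and unloaded.

### A. Resonant patches

Choose disjoint intervals $J_n\subset(l/2,3l/4)$ and nonzero real $\chi_n\in C_c^\infty(J_n)$. Set
$$\Sigma(y)=\sum_{n\ge1}\delta_n\chi_n(y)\cos(\xi_ny),\qquad N_n=\mu_n^{\nu-1/2}\log^2\mu_n,\qquad\lambda_n=\mu_n^2 .$$
One profile is perturbed according to the following table, where the index $n$ is omitted.

| Row | Profile | $\xi$ | $\delta$ | Threshold $\alpha_*$ |
|---|---|---|---|---|
| 1 | $Z^2=1+\Sigma$ | $2\lambda$ | $N/\lambda$ | 1 |
| 2 | $\kappa^4=1+\Sigma$ | $2\mu$ | $N/\mu$ | 1 |
| 3 | $EI=e^{2\Sigma}$ | $\mu$ | $(N/\mu)^{1/2}$ | 1/2 |
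| 4 | $\sigma=\Sigma$ | $\lambda+\mu$ | $N\mu^{-3/2}$ | $1-\nu/2$ |
| 5 | $1/GJ=1+\Sigma$ | $\lambda+\mu$ | $N\mu^{-1/2}$ | $1/2-\nu/2$ |

The other profiles equal $1$, except that $\sigma=0$ in rows 1–3. These three rows are used only with $\nu=1/2$. We consider pure twisting in row 1 and pure bending in rows 2–3.

The $\mu_n$ are chosen successively. At stage $n$, the symbols $O$ and $o$ refer to $\mu=\mu_n\to\infty$, with $\chi=\chi_n$ and the earlier patches fixed. We require the $n$th patch to have norm at most $2^{-n-1}$ in $C^{\alpha_*n/(n+1)}$. We also require all later patches to be bounded by $\mu_n^{-3}$. The perturbed profile then lies in $C^\alpha$ for every $\alpha<\alpha_*$, and the estimates below are uniform in the later choices.

In (9), let $\tilde\sigma$ and $g$ be the values of $\sigma$ and $\sigma GJ$ computed with only the earlier patches. They are constant on $J_n$. In row 5 we have $\mathsf S=(1+r)\mathsf S_0$ on $J_n$, where $\mathsf S_0W=(W_1,-W_0)$. We remove $\lambda r\mathsf S_0$ by rotating $W$ through the angle $\lambda\int r=O(\delta)$. This changes the coefficients coupling $Y$ and $W$ by $O(\delta N)$.

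On $J_n$, write
$$Y=\sum_{\zeta^4=1}z_\zeta(1,\zeta,\zeta^2,\zeta^3),\qquad W=t_+(1,i)+t_-(1,-i).$$
The uniform uncoupled system becomes a diagonal matrix $\mathsf L$ with entries $\mu\zeta$ and $\pm i\lambda$. Let $G=\sum_\xi G^\xi(y)e^{i\xi y}$ collect the terms of (9) with coefficient $\pm N\chi\cos(\xi_ny)$, together with $-\mu^{-1/2}gW_0$.

Assign to the entry $G^\xi_{jk}$ the divisor $i\xi+\mathsf L_k-\mathsf L_j$. Every divisor is zero or has modulus at least $\mu$. Let $\bar G$ be the sum of the terms with zero divisor. Let $\Theta$ be the sum of the others, each divided by its divisor. Direct differentiation gives
$$(\mathsf L+G)(1+\Theta)-\Theta'=(1+\Theta)\mathsf L+\bar G+G\Theta+O\big(\max_\xi|(G^\xi)'|/\mu\big). \tag{16}$$
Thus the substitution $1+\Theta$ replaces $G$ by $\bar G$, with error $O((N+N^2)/\mu)$.

In the new variables, put $z_{\pm i}=e^{\pm i\mu y}a_\pm$ and $t_\pm=e^{\pm i\lambda y}b_\pm$. In both rows 4 and 5, the oscillating part of the system $\mathsf L+\bar G$ is
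$$a_+'=\tfrac i8N\chi\,b_-,\qquad b_-'=-\tfrac i4N\chi\,a_+, \tag{17}$$
together with the conjugate equations. Rows 1 and 2 give $b_+'=\frac i4N\chi b_-$ and $a_+'=\frac i8N\chi a_-$, respectively, again with their conjugates.

Row 3 needs two steps, and is used only where $\chi=1$. Multiply $Y$ by $\operatorname{diag}(e^\Sigma,e^\Sigma,e^{-\Sigma},e^{-\Sigma})$. The perturbation becomes $G=\Sigma'\operatorname{diag}(1,1,-1,-1)$. In the variables $z_\zeta$, its only nonzero entries are $G_{\zeta,\pm i\zeta}=\Sigma'(1\pm i)/2$. Hence $\bar G=0$, and (16) leaves $G\Theta+O(N\delta)$. The terms of $G\Theta$ with zero divisor in the equation for $z_i$ are
$$\frac N8\Big(\frac1{2i-1}+\frac1{2i+1}\Big)z_i-\frac{iN}4e^{2i\mu y}z_{-i}.$$
A second use of (16) gives $a_+'=-iN(a_+/10+a_-/4)$, with coefficient errors $o(N)$. With its conjugate, this system has the real eigenvalues $\pm N\sqrt{21}/20$.

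### B. Limit of the law of order $\nu$

**Theorem VI.1.** Let $0\le\nu<1/2$. For each of rows 4 and 5, there is an undamped, unloaded wing with the following properties. Four profiles are constant, and the fifth lies in $C^\alpha$ for every $\alpha<\alpha_*$. The law of order $\nu$ is not exponentially stabilizing, for any gains and either set of actuators.

**Proof.** Take $\int\chi_n=0$. Let $\mu=\mu_n$ be a wavenumber of a real mode $Y^0$ of the uniform beam clamped at $0$. At $l$, impose $Y_2^0=Y_3^0=0$ for even $n$, and $Y_1^0=Y_3^0=0$ for odd $n$. Normalize $|z_i|=1$. The boundary conditions then give $\|Y^0\|_\infty\le C$.

*An approximate solution.* On $J_n$, solve the system $\mathsf L+\bar G$, starting from $(Y^0,0)$. The matrix in (17) is $\chi$ times a constant matrix. Since $\int\chi=0$, the solution returns to $(Y^0,0)$ at the right end.

Undo the substitution and the rotation, which does not change the solution near the ends of $J_n$. Extend it by $(Y^0,0)$ outside $J_n$. Call the result $(Y^a,W^a)$, and mark its physical variables with the same superscript.

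Here $N\to0$. By (17), $W^a=O(N)$ and $|b_-|=\frac N4|\int_0^y\chi|+O(N^3)$. As $\lambda\phi^a=W_0^a+O(\mu^{-1/2})$,
$$\|\lambda\phi^a\|_2\asymp N .$$
Let $R_Y,R_W$ be the residuals in the exact system (9) with $f=0$. By (10), (16) and the bound on the rotation,
$$R_Y=O(\mu^{-1}+\delta N^2),\qquad R_W=O(\mu^{-1/2}+\delta N).$$
Therefore $e_n:=\mu^{\nu-1/2}+\mu^{1/2}\|R_Y\|_2+\|R_W\|_2=o(N)$. Choose $\mu_n$ so large that
$$\|\lambda\phi^a\|_2\ge n\,e_n. \tag{18}$$

*The contradiction.* Suppose that the closed loop is exponentially stable, so its resolvent is bounded on $i\mathbb R$. Take $n$ even if $3\notin\mathcal I$, and odd otherwise. Solve $(i\lambda-\mathcal A_1)X=(0,F_2,0)$ with $\mathbf MF_2=(0,-\lambda\phi^a)$. Put $\Delta=\|\lambda\phi^a\|_2$. From now on, constants are independent of $n$.

We have $\|X\|+\|\mathcal CX\|\le C\Delta$. The pair $(\omega,\phi)=v/(i\lambda)$ solves (8) with $f=(0,0,0,\lambda\phi^a)$. Interpolation for $\theta=\omega'$ and $Q=M'$ gives
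$$\mu^{-1/2}\|Y\|_2+\|W\|_2\le C\Delta .$$
Consider the bilinear form
$$\mathcal W=\Omega(Y^a,Y)-W_0^aW_1+W_1^aW_0=\lambda\big(\omega^aQ-\theta^aM+M^a\theta-Q^a\omega-\phi^aT+T^a\phi\big).$$
It is conserved by the homogeneous system (8). Hence
$$\mathcal W'=-|\lambda\phi^a|^2+O(|R_Y||Y|+|R_W||W|),\qquad\mathcal W(0)=0 .$$

At $l$, the quantities $\lambda\omega^a,\lambda\phi^a,M^a,Q^a,T^a$ are bounded by $C\mu^{-1/2}$. In addition, $M=M^a=0$ there if $n$ is even, and $\theta^a=0$ if $n$ is odd. Lemma IV.2 thus gives $|\mathcal W(l)|\le C\mu^{\nu-1/2}\Delta$. Integration yields $\Delta^2\le Ce_n\Delta$, which contradicts (18). ∎

These wings satisfy $(R_{\nu'})$ for every $\nu'\in(\nu,1/2]$. With three actuators, any increase of the order within this range stabilizes them.

### C. Limit of all tip controls

**Theorem VI.2.** Take $\nu=1/2$ in the table. For each row, there is an undamped, unloaded wing with four constant profiles and the fifth in $C^\alpha$ for every $\alpha<\alpha_*$, which has the following property. From some initial state, every controlled motion satisfies
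$$\int_0^\infty\|(w,w_t)\|_{V\times L^2}\,dt=\infty,$$
even with three actuators.

**Proof.** Let $\chi_n=1$ on an interval $J_n'$. Now $N=\log^2\mu$. In this proof, $a$ has no tip springs.

*A mode that is large near the root.* The wing is uniform on $(0,l/2)$. Fix a nonzero $\chi_0\in C_c^\infty(0,l/2)$. In rows 2–3, the function $(\chi_0e^{i\mu y},0)$ satisfies the eigenvalue equation at $\lambda^2$ up to $O(\mu^3)$ in $L^2$. In the other rows, $(\sigma\lambda^{-2},1)\chi_0e^{i\lambda y}$ satisfies it up to $O(\lambda)$.

Expand this function in real normalized modes of the wing with free tip. At least half of its squared norm lies at frequencies $\lambda'$ with $|\lambda'-\lambda|\le C\mu$ in rows 2–3, and $|\lambda'-\lambda|\le C$ otherwise. By the min–max principle, there are $O(\lambda)$ such modes. One of them therefore has norm at least $c\lambda^{-1/2}$ on $(0,l/2)$. By (8) and the boundary conditions, its variables $(Y,W)$ are bounded by a power of $\lambda$.

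*Decay inside the patch.* Replacing $\lambda$ by $\lambda'$ adds bounded coefficients to (9). On $J_n'$, Section VI-A thus reduces the mode to a constant system with an $o(N)$ perturbation. Its blocks are $N$ times fixed $2\times2$ matrices with real eigenvalues of opposite signs. If bending is present, there are also two scalar entries $\pm\mu+O(N)$.

Diagonalize these blocks, and split the state $z$ into growing and decaying parts $z^u,z^s$. Then $H=|z^u|^2-|z^s|^2$ satisfies
$$H'\ge cN|z|^2\ge cN|H|.$$
Hence $|H|\le\lambda^Ce^{-cN}$ on the middle third of $J_n'$. Integrating $H'$ gives a bound of the same form for $\int|z|^2$ there. This is smaller than every power of $1/\lambda$.

Cut off the mode across that middle third, keep the root side, and normalize it in $L^2$. The coefficients on $J_n$ have polynomially bounded derivatives. For $\mu_n$ large enough, we obtain real $\varphi_n\in\ker\Gamma$ with $\|\varphi_n\|_2=1$ and
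$$a(\cdot,\varphi_n)-\lambda_n'^2\,m(\cdot,\varphi_n)=m(\cdot,h_n),\qquad\|h_n\|_2\le1/n .$$

*Conclusion.* Along any controlled motion, $z_n=m(w_t+i\lambda_n'w,\varphi_n)$ satisfies $\dot z_n=i\lambda_n'z_n-m(w,h_n)$. If the integral in the statement is finite, then $z_n$ tends to zero along a sequence of times. It follows that
$$\sup_n\,n\,|m(w_t(0),\varphi_n)|<\infty .$$
By the uniform boundedness principle, this fails for some $w_t(0)\in L^2$. ∎

Theorems V.5, VI.1 and VI.2 give the classification stated in the introduction.

**Corollary VI.3.** Consider undamped, unloaded wings with three actuators, and let $\alpha\in(0,1]^5$. The law of order $\nu\in[0,1/2]$ exponentially stabilizes every wing with $(Z,\kappa,EI,\sigma,GJ)\in C^{\alpha_1}\times\dots\times C^{\alpha_5}$ if and only if, componentwise,
$$\alpha\ge\big(1,\ 1,\ \tfrac12,\ 1-\tfrac\nu2,\ \tfrac12-\tfrac\nu2\big).$$
Every wing of the class can be exponentially stabilized by some tip control if and only if $\alpha\ge(1,1,\frac12,\frac34,\frac14)$.

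## VII. Conclusion

The elastic axis offset creates two regularity thresholds for tip stabilization, and both depend on the order of the controller. The PD law does not reach the optimal values, whereas a passive law of order one half does. No internal damping is needed. With two actuators, the results require the absence of hidden modes. The feedback estimate assumes small aerodynamic loads. For arbitrary loads, the note proves controllability to rest but does not construct an output feedback.

## References

[1] H. Lhachemi, D. Saussié, and G. Zhu, "Boundary control of a nonhomogeneous flexible wing with bounded input disturbances," arXiv:1709.00759.

[2] H. Lhachemi, D. Saussié, and G. Zhu, "Boundary feedback stabilization of a flexible wing model under unsteady aerodynamic loads," arXiv:1703.10182.

[3] J. Zheng, H. Lhachemi, G. Zhu, and D. Saussié, "ISS with respect to boundary and in-domain disturbances for a coupled beam-string system," arXiv:1811.06673.

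[4] B. J. Bialy, I. Chakraborty, S. C. Cekic, and W. E. Dixon, "Adaptive boundary control of store induced oscillations in a flexible aircraft wing," *Automatica*, vol. 70, 2016.

[5] A. V. Balakrishnan, M. A. Shubov, and C. A. Peterson, "Spectral analysis of coupled Euler–Bernoulli and Timoshenko beam model," *Z. Angew. Math. Mech.*, vol. 84, 2004.

[6] A. J. Krener, "Boundary stabilization of a bending and twisting wing by linear quadratic Gaussian theory," arXiv:2509.00275.

[7] S. Cox and E. Zuazua, "The rate at which energy decays in a string damped at one end," *Indiana Univ. Math. J.*, vol. 44, 1995.

[8] J. Schmid, "Stabilization of port-Hamiltonian systems with discontinuous energy densities," arXiv:1809.00857.

[9] C. Castro and E. Zuazua, "Concentration and lack of observability of waves in highly heterogeneous media," *Arch. Ration. Mech. Anal.*, vol. 164, 2002.

[10] B.-Z. Guo, "Riesz basis property and exponential stability of controlled Euler–Bernoulli beam equations with variable coefficients," *SIAM J. Control Optim.*, vol. 40, 2002.

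[11] G. Chen, M. C. Delfour, A. M. Krall, and G. Payre, "Modeling, stabilization and control of serially connected beams," *SIAM J. Control Optim.*, vol. 25, 1987.

[12] B. Augner, "Uniform exponential stabilisation of serially connected inhomogeneous Euler–Bernoulli beams," arXiv:1810.10269.

[13] S. Ervedoza, A. Imba, A. Mercado, and A. Osses, "Observability of wave and plate equations with rough coefficients and interfaces: a multiplier approach," arXiv:2608.00912.

[14] A. H. von Flotow and B. Schäfer, "Wave-absorbing controllers for a flexible beam," *J. Guid. Control Dyn.*, vol. 9, 1986.

[15] G. Montseny, J. Audounet, and D. Matignon, "Fractional integrodifferential boundary control of the Euler–Bernoulli beam," *Proc. 36th IEEE Conf. Decision and Control*, 1997.

[16] F. Colombini, E. De Giorgi, and S. Spagnolo, "Sur les équations hyperboliques avec des coefficients qui ne dépendent que du temps," *Ann. Scuola Norm. Sup. Pisa*, vol. 6, 1979.

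[17] W. Leighton and Z. Nehari, "On the oscillation of solutions of self-adjoint linear differential equations of the fourth order," *Trans. Amer. Math. Soc.*, vol. 89, 1958.

[18] L. Miller, "Controllability cost of conservative systems: resolvent condition and transmutation," *J. Funct. Anal.*, vol. 218, 2005.

[19] D. Wei, "Diffusion and mixing in fluid flow via the resolvent estimate," *Sci. China Math.*, vol. 64, 2021.

[20] M. Tucsnak and G. Weiss, *Observation and Control for Operator Semigroups*. Birkhäuser, 2009.

[21] T. Kato, *Perturbation Theory for Linear Operators*, 2nd ed. Springer, 1976.
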